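# A Fourth-Root Law for Transport Plans Built from Each Measure Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced transport plans such as min-SWGG are fast because each point cloud is sorted on its own and only the best of several candidate matchings is kept. We determine how accurate this principle can be. Suppose that every uniform measure with $n$ atoms in $\mathbb R^d$ receives $L$ candidate parametrizations, and that two measures are coupled through their closest candidates. For fixed $d\ge2$ and $C\log(nd)\le\log L\le n$, the best possible worst-case ratio to the 2-Wasserstein distance is $\Theta\big((n/\log L)^{1/4}\big)$. In arbitrary dimension, our two bounds differ by a factor $O(\sqrt{\log n})$. The optimal construction may split mass. In fixed dimension, permutations reach the same rate up to a factor $n^{o(1)}$. These constructions are existence results and do not give fast algorithms. We also treat the narrower class in which one pointwise slicer sorts both clouds. For fixed $d\geq 2$, distinct atoms, and families inducing at most $N^m$ orders on $N$ points with $C_d\log n\le m\le n$, the best ratio is $(n/m)^{1-1/d}$ up to a logarithmic factor.

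## 1 Introduction

Optimal transport (OT) provides a distance between probability measures and a plan that moves one onto the other. On the line, the plan is obtained by sorting the two samples and pairing equal ranks. Neither sort looks at the other sample. Many scalable substitutes for OT keep this feature in higher dimension.

**Projection-based plans.** Mahey et al. [16] introduced min-SWGG, which sorts two clouds of $n$ points along a direction and keeps the direction with the cheapest matching. It recovers the Wasserstein distance for clouds in general position when $d\ge2n-1$ [16, 24]. The authors of [16] asked how the reachable permutations compare with all plans, how much can be gained by embedding the data in a larger space, and which multiplicative guarantee is possible. Later work uses neural slicers [7, 15]. For $W_1$, Kantorovich potentials are exact slicers when ties are resolved optimally [8]. Sorting along a Hilbert curve is another variant [14].

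**Pivot-based plans.** Generalized geodesics [2] and linearized OT [25] map a pivot measure to each input and couple the inputs through the pivot. Li and Anantharam [13] studied the most general form of this idea, with one random variable per measure. Over all measures on $\mathbb R^d$, $d\ge2$, they showed that a finite ratio for the cost $\|x-y\|^q$ is possible only if $q<1$. Dym, Lawrence and Siegel [10] showed that point clouds have no continuous canonical ordering, and that polynomially many weighted orderings restore continuity. The communication needed to sample a coupling is studied in [17]. These works do not determine how accuracy improves with the number of candidates.

**Contributions.** We answer that question for the whole class of such methods, which we call schemes. Let $d\ge2$.

1. With $L\ge2$ candidates per cloud, every scheme loses a factor $\Omega((n/\log L)^{1/4})$ on some pair of clouds.
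2. For $C\log(nd)\le\log L\le n$, some scheme attains this rate up to a factor $O(\sqrt{\min(d,\log n)})$. This is our main construction.
3. In fixed dimension and for $C_d\log n\le\log L\le n$, orderings attain the rate up to $n^{o(1)}$.
4. For pointwise slicers, in fixed dimension and with distinct atoms, the optimal exponent is $1-1/d$ instead of $1/4$.

The upper bounds concern the best member of each class, not linear min-SWGG itself.

**Outline.** Section 2 gives background. Section 3 defines schemes and states the main theorem. Section 4 constructs optimal schemes, and Section 5 treats pointwise slicers. Proofs are in Supp. A–D.

**Notations.** A cloud $X$ is a multiset of $n$ points of $\mathbb R^d$, and $\mu_X=\frac1n\sum_i\delta_{x_i}$. We write $\gamma_s=\mathcal N(0,s^2I_d)$. Relative entropy is $\mathrm{KL}$, and $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{Hel}^2\le\mathrm{KL}$. The positive constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$. Their values may change from line to line.

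## 2 Background on sliced and pivot-based plans

**Definition 2.1 (Wasserstein distance).** For two clouds,
$$W_2^2(X,Y)=\min_{\pi\in\mathcal S(n)}\frac1n\sum_i\|x_i-y_{\pi(i)}\|^2 .$$

When we compare two clouds, we number their atoms so that $x_i\mapsto y_i$ is optimal, and we put $\Delta_i=\|x_i-y_i\|$. This numbering is used only in the analysis.

**SWGG.** Let $x_{(i)}$ and $y_{(i)}$ be the atoms sorted by $\langle\theta,\cdot\rangle$. Then $\mathrm{SWGG}^2(X,Y,\theta)=\frac1n\sum_i\|x_{(i)}-y_{(i)}\|^2$, and min-SWGG is its minimum over $\theta$. Throughout the paper, ties are broken lexicographically.

**Generalized geodesics.** Given a pivot $\nu$ and optimal maps from it, the $\nu$-based distance is $\|T^{\nu\to\mu_X}-T^{\nu\to\mu_Y}\|_{L^2(\nu)}$. SWGG is the case of a pivot supported on a line [16].

## 3 Definition and accuracy of schemes

A *parametrization* of $X$ is a measurable map $T:[0,1]\to\mathbb R^d$ that pushes Lebesgue measure to $\mu_X$. Any atomless standard probability space may replace $[0,1]$. An *ordering* is a parametrization that is constant on each interval $[\frac{i-1}n,\frac in)$. Two parametrizations $S,T$ define a transport plan of cost $\|S-T\|_{L^2}^2$, and two orderings define a permutation.

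**Definition 3.1 (Scheme).** A scheme of size $L$ assigns to each cloud $X$ a nonempty list $\mathcal L(X)$ of at most $L$ parametrizations. Its *distortion* is the least $\alpha\in[1,\infty]$ such that
$$\min_{S\in\mathcal L(X),\,T\in\mathcal L(Y)}\|S-T\|_{L^2}\le\alpha\,W_2(X,Y)\qquad\text{for all }X\neq Y.$$

Lower bounds for schemes apply to the following methods, among others:

- min-SWGG, whose lists are the orderings induced by directions;
- the best of $L$ fixed pivots, with optimal maps chosen for each measure separately;
- averages of sliced plans over a fixed law of directions, where $L=1$;
- any procedure in which the holders of the two clouds exchange $b$ bits and then each order their own cloud, where $L\le2^b$.

**Theorem 3.2 (Fourth-root law).** Let $n,d\ge2$.

(i) Every scheme of size $L\ge2$ has distortion at least $c\,(n/\log L)^{1/4}$.

(ii) If $C\log(nd)\le\log L\le n$, some scheme of size $L$ has distortion at most
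$$C\sqrt{\min(d,\log n)}\;(n/\log L)^{1/4}.$$

In fixed dimension, $e^{\Theta(n)}$ candidates are therefore necessary and sufficient for bounded distortion.

Part (i) is proved in Supp. A. The hard clouds consist of $n/2$ planar diameters that rotate independently. A half turn exchanges the two ends of a diameter, so its ends cannot be labelled consistently. This is the odd cycle game, whose repetitions were analysed by Raz [21] and Rao [20]. We adapt the tensorization argument of Dinur and Steurer [9] to count the errors.

**Corollary 3.3 (Embeddings).** Embed each cloud in $\mathbb R^p$ by an arbitrary map, which may depend on that whole cloud. Match by sorting along the best direction, and measure the cost in $\mathbb R^d$, $d\geq2$. The worst-case ratio to $W_2$ is at least $c\,(n/(p\log n))^{1/4}$.

Indeed, $s=\binom n2$ linear forms on $\mathbb R^p$ have at most $(2s+1)^p\le n^{2p}$ sign patterns, so $L\le n^{2p}$. The embedding dimension $2n$ suggested by [16] thus cannot be reduced by more than a factor $O(\log n)$, even if a constant loss is accepted.

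## 4 Optimal schemes through random pivots

Let $w=W_2(X,Y)$. Noisy copies of the two clouds at noise level $\sigma$ have relative entropy of order at most $h=nw^2/\sigma^2$. Lists of about $e^{Ch}$ such copies should therefore intersect. Coupling through a common copy costs about $\sigma^2$, which gives the exponent $1/2$. We lower this cost to $\sigma w=w^2\sqrt{n/h}$.

### 4.1 Pivots with repeated observations

**Definition 4.1 (Random pivot).** Let $p_1,\dots,p_n$ be densities on $\mathbb R^d$. Draw independently a uniform permutation $\pi$, a uniform $\tau\in\{0,\dots,n-1\}$, and uniform labels $J_1,J_2,\ldots\in\{1,\dots,n\}$. Given these, draw independently $Z_j\sim p_{\pi(j)}$ for $j\le n$ and $Z'_s\sim p_{\pi(J_s)}$ for $s\le\tau$. The pivot is
$$\zeta=\big((Z_j)_{j\le n},(J_s,Z'_s)_{s\le\tau}\big).$$
The *prediction* for label $j$ is the density $p_j^\zeta=\mathbb E[p_{\pi(j)}\mid\zeta]$.

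Neither the law of $\zeta$ nor the predictions depend on the numbering of the $p_i$. Since $\pi$ is a permutation,
$$\sum_jp_j^\zeta=\sum_ip_i.\tag{1}$$

The repeated observations make the predictions stable. The device is that of Montanari's pinning lemma [18], and the estimate is the chain-rule argument used by Yang and Barron [26].

**Lemma 4.2 (Stable predictions).** Let $P,Q$ be the pivot laws of $(p_i)$ and $(q_i)$, and let $H=2\sum_i\mathrm{KL}(p_i\|q_i)<\infty$. Then
$$\mathrm{KL}(P\|Q)\le H,\qquad \mathbb E_{\zeta\sim P}\sum_j\mathrm{KL}(p_j^\zeta\|q_j^\zeta)\le H.$$

Let $P_X$ be the pivot law for $p_i=\mathcal N(x_i,\sigma^2I_d)$. We parametrize $X$ by sampling from the prediction of a uniform label and then removing the noise scale by scale. Identity (1) makes the resulting law exactly $\mu_X$.

**Proposition 4.3 (Square-root stability).** For each $\sigma>0$ there are parametrizations $T_X^\zeta$ of $X$, depending only on $X$, $\zeta$ and $\sigma$, such that
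$$\mathbb E_{\zeta\sim P_X}\|T_X^\zeta-T_Y^\zeta\|_{L^2}^2\le Cd\,\sigma\,W_2(X,Y)\qquad\text{whenever }W_2(X,Y)\le\sigma .$$

### 4.2 From pivots to lists

The next lemma is a list version of correlated sampling, as used in [21, 3].

**Lemma 4.4 (Shared pivots).** Let $(P_X)_{X\in\mathcal C}$ be finitely many probability densities on a common $\sigma$-finite space. Suppose that certain pairs $(X,Y)$ come with a law $R$ and an event $G_{XY}$ satisfying
$$R(G_{XY})\ge\tfrac12,\qquad \mathrm{KL}(R\|P_X)\le h,\qquad \mathrm{KL}(R\|P_Y)\le h .$$
Then there are sets $\mathcal Z_X\subset\{P_X>0\}$ of size at most $Ce^{8h}\log(2|\mathcal C|)$ such that $\mathcal Z_X\cap\mathcal Z_Y\cap G_{XY}\ne\emptyset$ for all these pairs.

A scheme must handle infinitely many clouds without knowing $W_2(X,Y)$. This costs only a polynomial factor in its size.

**Lemma 4.5 (Removing the scale).** Let $\alpha,B\ge1$. Suppose that for every $r>0$ and every finite set $\mathcal C$ of clouds, one can give each cloud of $\mathcal C$ at most $B\log(2|\mathcal C|)$ parametrizations, so that any two of them with $W_2\le r$ have candidates within distance $\alpha r$. Then there is a scheme of size $(nd)^CB$ and distortion at most $6\alpha$. If all the given candidates are orderings, so are those of the scheme.

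These four statements and Theorem 3.2(ii) are proved in Supp. B.

### 4.3 One-to-one correspondences

The plans above may split mass. Applications such as point cloud registration need a permutation. The exponent is the same under this constraint.

**Theorem 4.6 (Orderings).** Let $d\ge2$ and $C_d\log n\le\log L\le n$. Some scheme of size $L$ consisting only of orderings has distortion at most
$$\exp\big(C_d\sqrt{\log n\log\log n}\big)\,(n/\log L)^{1/4}.$$

The proof, in Supp. C, turns the predictions into a flow, rounds the flow in a stable way, and routes the labels along it.

## 5 Pointwise slicers

The schemes of Section 4 use the whole cloud to place each point. A slicer computes one value per point, with the same function for both clouds.

**Definition 5.1 (Capacity).** A family $\mathcal F$ of functions $[0,1]^d\to\mathbb R$ has capacity at most $m$ if it induces at most $N^m$ orders on every set of $N\ge2$ points. Let $\alpha_n(\mathcal F)$ be the supremum of
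$$\min_{f\in\mathcal F}\Big(\frac1n\sum_i\|x_{(i)}-y_{(i)}\|^2\Big)^{1/2}\Big/\,W_2(X,Y)$$
over pairs of clouds in $[0,1]^d$ with $2n$ distinct atoms, both sorted by $f$.

Linear projections after any fixed embedding in $\mathbb R^p$ have capacity at most $2p$. A ReLU architecture with $W$ weights and depth $D$ has capacity $O(WD\log W)$, by the VC-dimension bound of the same order in [4] and Sauer's lemma.

**Theorem 5.2 (Best slicers).** Let $n,d\ge2$.

(i) Every family of capacity at most $m$, where $m\ge1$, satisfies $\alpha_n(\mathcal F)\ge c_d\,(n/(m\log n))^{1-1/d}$.

(ii) If $C_d\log n\le m\le n$, some family of capacity at most $m$ satisfies $\alpha_n(\mathcal F)\le C_d\,(n/m)^{1-1/d}$.

The family in (ii) consists of shifted Hilbert orders in which a few points are moved to the front. The proof is in Supp. D.

## 6 Conclusion

In fixed dimension and for $C\log(nd)\le\log L\le n$, preparing $L$ candidates for each measure separately approximates $W_2$ within a factor of order $(n/\log L)^{1/4}$, and no better. Pointwise slicers have the larger exponent $1-1/d$, so letting the position of a point depend on the rest of its cloud gives a provable gain.

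We do not know whether the fourth-root rate can be reached by a fast procedure, or by exact optimal maps from $L$ fixed pivots. The factors $\sqrt{\min(d,\log n)}$ in Theorem 3.2, $n^{o(1)}$ in Theorem 4.6 and $\log n$ in Theorem 5.2 may not be sharp.

## A Proofs related to Section 3

### A.1 An inequality on products of cycles

Fix integers $q\ge3$ and $M\geq1$. Draw $a,b\in\mathbb Z_q^M$ as follows. Independently for each $i$, choose a uniform $e\in\mathbb Z_q$, and let $a_i,b_i$ be independent and uniform in $\{e,e+1\}$.

A *lift* of $a$ is a vector $k\in\mathbb Z_{2q}^M$ with $k\equiv a\pmod q$. Two lifts $k,l$ *conflict* at $i$ if $k_i-l_i\notin\{0,\pm1\}$. Let $N(k,l)$ be the number of conflicts. For a function $f$ on $\mathbb Z_{2q}^M$, let $\bar f(a)$ be its sum over the lifts of $a$.

**Lemma A.1.** For every $f\ge0$,
$$\mathcal Q(f):=\mathbb E\sum_{k\equiv a,\ l\equiv b}f(k)f(l)\Big(1-\frac1q\Big)^{N(k,l)}\le\Big(1-\frac1{32q^2}\Big)^M\,\mathbb E\,\bar f(a)^2 .$$

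*Proof.* First let $M=1$. Put $g(k)=\frac12(f(k)+f(k+1))$, and define two linear maps with nonnegative entries:
$$\Gamma f=\big(\sqrt{1-1/q}\;\bar g,\ \sqrt{1/q}\;g\big),\qquad\Gamma_0f=\bar f .$$
The edge $\{e,e+1\}$ lifts to two edges of $\mathbb Z_{2q}$. Lifts of its endpoints avoid conflict exactly when they lie on the same lifted edge. Hence $q\mathcal Q(f)=\|\Gamma f\|^2$, and expanding gives
$$\|\Gamma_0f\|^2-\|\Gamma f\|^2=\frac14\sum_{a\in\mathbb Z_q}\big(\bar f(a+1)-\bar f(a)\big)^2+\frac2q\sum_{k=0}^{q-1}g(k)g(k+q).$$

Normalize $\max\bar f=1$, so that $\|\Gamma_0f\|^2\le q$. If $\min\bar f\le\frac12$, the variation of $\bar f$ around the cycle is at least 1, and the first term is at least $1/(4q)$.

Otherwise, note that $f(k)-f(k+q)$ changes sign when $k$ increases by $q$. So for some $k$ we have $f(k)\ge f(k+q)$ and $f(k+1)\le f(k+1+q)$. Then $f(k)$ and $f(k+q+1)$ are at least $\frac14$, and the second term is at least $1/(32q)$.

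In both cases $\|\Gamma f\|^2\le(1-\frac1{32q^2})\|\Gamma_0f\|^2$.

For general $M$, we have $q^M\mathcal Q(f)=\|\Gamma^{\otimes M}f\|^2$. Replace the factors $\Gamma$ by $\Gamma_0$ one at a time. At each step the other factors preserve nonnegativity, so the case $M=1$ applies to every fibre. ∎

### A.2 Proof of Theorem 3.2(i)

Let $M=\lfloor n/2\rfloor$. In a plane of $\mathbb R^d$, take unit circles centred at $(4i,0)$ for $1\le i\le M$. Identify $k\in\mathbb Z_{2q}$ with the angle $\pi k/q$. On circle $i$, the cloud $X_a$ has the two antipodal atoms given by the lifts of $a_i$. If $n$ is odd, it also has an atom at the origin. For the pairs $(a,b)$ above, $W_2(X_a,X_b)\le\pi/q$.

Let $\omega_1,\omega_2,\dots$ be independent and uniform in $[0,1]$. A parametrization $S$ of $X_a$ determines a lift $k(S)$: its $i$-th coordinate is the first of $S(\omega_1),S(\omega_2),\dots$ that lies on circle $i$.

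Let $T$ parametrize $X_b$, and let $A_i$ be the set on which $S$ or $T$ lies on circle $i$. It has measure at least $2/n$. Conflicting atoms, and atoms that are not on the same circle, are more than 1 apart. So a conflict at $i$ requires $\|S-T\|\ge1$ at the first $\omega_t\in A_i$. Each point of $[0,1]$ belongs to at most two sets $A_i$. Therefore
$$\mathbb E_\omega N(k(S),k(T))\le\frac n2\sum_i\big|A_i\cap\{\|S-T\|\ge1\}\big|\le n\|S-T\|_{L^2}^2 .$$

Consider a scheme of size $L$ and finite distortion $\alpha$. For a lift $k$ of $a$, let $f(k)$ be the number of $S\in\mathcal L(X_a)$ with $k(S)=k$. Then $\bar f\le L$. In $\mathcal Q(f)$, keep for each $(a,b)$ only the closest pair of candidates. Jensen's inequality, the bound $1-1/q\ge e^{-2/q}$ and Lemma A.1 give
$$\exp(-2\pi^2n\alpha^2/q^3)\le\mathbb E_\omega\mathcal Q(f)\le L^2\exp(-n/(96q^2)).$$
Take $q=\lfloor\sqrt{n/(384\log L)}\rfloor$. If $q\ge3$, this yields $\alpha^2\ge q/(384\pi^2)$. If $q<3$, the claim follows from $\alpha\ge1$. ∎

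## B Proofs related to Sections 4.1 and 4.2

### B.1 Proof of Lemma 4.2

For $0\le t\le n$, let $D_t$ be the relative entropy between the two pivot laws with exactly $t$ repeated observations. Revealing $\pi$ can only increase it, so
$$D_t\le(1+t/n)\sum_i\mathrm{KL}(p_i\|q_i)\le H.$$
Averaging over $t<n$ gives the first claim. By the chain rule,
$$D_{t+1}-D_t=\frac1n\,\mathbb E_P\Big[\sum_j\mathrm{KL}(p_j^\zeta\|q_j^\zeta)\ \Big|\ \tau=t\Big].$$
Summing over $t<n$ shows that the expectation in the second claim equals $D_n-D_0\le H$. ∎

### B.2 Proof of Proposition 4.3

We use the rejection sampler of Kleinberg and Tardos [12], applied from coarse to fine scales as in [13].

**The sampler.** Take a Poisson process of points $(u,y,t)\in\mathbb R^d\times\mathbb R_+^2$ with Lebesgue intensity. For a density $p$, let $\mathsf S(p)$ be the coordinate $u$ of the point with least $t$ among those with $y<p(u)$. It has law $p$. We claim that for $F\ge0$,
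$$\mathbb E\big[F(\mathsf S(p))\,\mathbf 1_{\mathsf S(p)\ne\mathsf S(q)}\big]\le3\,\mathrm{Hel}(p,q)\,\|F\|_{L^2(p)}.\tag{2}$$

Let $\varepsilon=\int(p-q)_+\le\mathrm{Hel}(p,q)$. The earliest point under the graph of $\max(p,q)$ is uniform on a region of measure $1+\varepsilon$. If it lies under $\min(p,q)$, both samplers select it. So on the event of disagreement, $\mathsf S(p)$ has density at most
$$p-\frac{\min(p,q)}{1+\varepsilon}\le(p-q)_++\varepsilon p\le2\sqrt p\,|\sqrt p-\sqrt q|+\varepsilon p .$$
Cauchy–Schwarz gives (2).

**The parametrization.** Let $\sigma_k=2^{-k}\sigma$. If $x\sim\mu_X$ and $B$ is an independent Brownian motion, then $(x+B_{\sigma_k^2})_{k\ge0}$ is a Markov chain that converges to $x$. Denote its transition densities by $K_k^X(\cdot\mid u)$.

Our probability space carries a uniform label $J$ and independent samplers $\mathsf S_0,\mathsf S_1,\dots$. Define
$$U_0=\mathsf S_0(p_J^\zeta),\qquad U_k=\mathsf S_k\big(K_k^X(\cdot\mid U_{k-1})\big),\qquad T_X^\zeta=\lim_kU_k .$$
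By (1), $U_0\sim\mu_X*\gamma_\sigma$ for every fixed $\zeta$. So $(U_k)$ is a copy of the chain above. In particular $T_X^\zeta\sim\mu_X$ and $U_k-T_X^\zeta\sim\gamma_{\sigma_k}$.

**The first disagreement.** Let $(V_k)$ be the corresponding chain for $Y$, built from the same $\zeta$, label and samplers. Draw $\zeta\sim P_X$ and put $w=W_2(X,Y)$. Let $k^*$ be the first $k$ with $U_k\ne V_k$. If there is none, the two limits agree.

Let $H_k$ be $\mathbf 1_{k^*\ge k}$ times the Hellinger distance between the two densities given to $\mathsf S_k$. Lemma 4.2 applies with $H=nw^2/\sigma^2$ and gives $\mathbb EH_0^2\le w^2/\sigma^2$. For $k\ge1$, the chain rule gives
$$\mathbb EH_k^2\le\mathrm{KL}\big(\mathrm{law}(U_{k-1},U_k)\,\|\,\mathrm{law}(V_{k-1},V_k)\big)=\mathrm{KL}(\mu_X*\gamma_{\sigma_k}\|\mu_Y*\gamma_{\sigma_k})\le\frac{w^2}{2\sigma_k^2}.$$
The equality holds because the law of step $k-1$ given step $k$ is the same Gaussian kernel in both chains. The last inequality is convexity of KL.

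Let $F\ge0$ be a function of $\zeta$, $J$ and only one of the two chains. Then
$$\mathbb E[F\,\mathbf 1_{k^*=k}]\le3\|H_k\|_2\|F\|_2\le\frac{3w}{\sigma_k}\|F\|_2 .\tag{3}$$
To see this, condition on everything before $\mathsf S_k$ and average over the later samplers. This replaces $F$ by a function of the $k$-th state of its chain. Apply (2), then Cauchy–Schwarz and Jensen's inequality.

**Disagreement at $k\ge1$.** On this event,
$$\|T_X^\zeta-T_Y^\zeta\|^2\le2\|T_X^\zeta-U_{k-1}\|^2+2\|T_Y^\zeta-V_{k-1}\|^2 .$$
If $G\sim\gamma_s$, then $(\mathbb E\|G\|^4)^{1/2}\le2ds^2$. By (3), the event contributes at most $Cdw\sigma_k$. These contributions sum to at most $Cdw\sigma$.

**Disagreement at $k=0$.** Write
$$T_X^\zeta-T_Y^\zeta=(T_X^\zeta-U_0)+(U_0-Z_J)-(V_0-Z_J)+(V_0-T_Y^\zeta).$$
The first and last terms have law $\gamma_\sigma$. The second has law $\gamma_{\sqrt2\sigma}$, because $U_0$ is distributed as a further observation of label $J$. The third term $\xi=V_0-Z_J$ needs an argument, since $\zeta$ was not drawn from $P_Y$.

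Given $\zeta\sim P_X$, draw $\pi'$ from the posterior law of $\pi$ in the model of $Y$. The law of $(\zeta,\pi')$ has relative entropy $\mathrm{KL}(P_X\|P_Y)\le nw^2/\sigma^2$ with respect to the law of $(\zeta,\pi)$ in that model. There, the residuals $y_{\pi(j)}-Z_j$ are independent with law $\gamma_\sigma$.

Relative entropy with respect to a product measure is superadditive, and it is convex. So the law $\eta$ of $y_{\pi'(J)}-Z_J$ satisfies $\mathrm{KL}(\eta\|\gamma_\sigma)\le w^2/\sigma^2$. Since $\xi\sim\eta*\gamma_\sigma$, its law has relative entropy at most $w^2/\sigma^2$ with respect to $\gamma_{\sqrt2\sigma}$.

Talagrand's inequality [23] states that $W_2^2(\nu,\gamma_s)\le2s^2\,\mathrm{KL}(\nu\|\gamma_s)$. As $\xi$ has a density, its Brenier map $g$ satisfies $g(\xi)\sim\gamma_{\sqrt2\sigma}$ and $\mathbb E\|\xi-g(\xi)\|^2\le4w^2$. Replace $\xi$ by $g(\xi)$ and apply (3) to the four Gaussian terms. The event $k^*=0$ contributes at most $C(dw\sigma+w^2)\le Cdw\sigma$. ∎

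### B.3 Proof of Lemma 4.4

We have $\mathbb E_R(\log(R/P_X))_+\le h+1$, and likewise for $P_Y$. By Markov's inequality, both logarithms are at most $8(h+1)$ outside a set of $R$-probability at most $\frac14$. Hence
$$\int_{G_{XY}}\min(P_X,P_Y)\ge\beta:=\tfrac14e^{-8(h+1)} .$$

Take a Poisson process of points $(\zeta,t)$, $t>0$, whose intensity is the base measure times Lebesgue measure. Put $\Lambda=6\log(2|\mathcal C|)/\beta$, and let $\mathcal Z_X$ consist of the $\zeta$ with $t<\Lambda P_X(\zeta)$. A given pair has no common point in $G_{XY}$ with probability at most $e^{-\Lambda\beta}$. A given set has more than $2\Lambda$ points with probability at most $e^{-\Lambda/3}$. These probabilities sum to less than 1. ∎

### B.4 Proof of Lemma 4.5

We use diagonal shifts, as in [6]. Let $N=nd$ and $K=8N^2$. For $s\in\{0,\dots,N\}$, let $\mathcal G(\ell,s)$ be the grid of half-open cubes of side $(N+1)\ell$ with a vertex at $s\ell(1,\dots,1)$. Suppose that $n$ pairs of points each have length at most $\ell$. Each of their $N$ coordinate intervals is cut for at most one $s$, so some $\mathcal G(\ell,s)$ separates no pair.

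**The lists.** Call $\ell\in2^{\mathbb Z}$ *active* for $X$ if two atoms of $X$ have distance in $[\ell/2,2K\ell]$. There are $O(n^2\log N)$ active scales. The list of $X$ contains one arbitrary ordering and, for each active $\ell$ and each $s$, the following candidates.

(a) One ordering that runs through the cubes of $\mathcal G(\ell,s)$ lexicographically.

(b) Round $X$ to a cloud $\hat X$ in the lattice $(\ell/\sqrt d)\mathbb Z^d$, moving each atom by at most $\ell/2$. Let $\mathcal C$ be the set of clouds in this lattice that have as many atoms as $\hat X$ in each cube of $\mathcal G(2\sqrt n\ell,s)$. Then $\log|\mathcal C|\le CN\log N$. Take the candidates of $\hat X$ given by the hypothesis for $\mathcal C$ and $r=2\ell$, with one choice fixed for each $(\mathcal C,r)$. Undo the rounding in each candidate, splitting preimages where atoms have merged. This moves it by at most $\ell/2$.

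The size is at most $N^CB$. Now let $w=W_2(X,Y)>0$.

**Case 1: each cloud has two atoms with distance in $[w,Kw]$.** The power of two $\ell\in[w,2w)$ is active for both clouds, and $W_2(\hat X,\hat Y)\le2\ell$. Optimally matched atoms of $\hat X,\hat Y$ are within $2\sqrt n\ell$, so for some $s$ these clouds lie in the same class $\mathcal C$. Then (b) gives candidates within $2\alpha\ell+\ell\le6\alpha w$.

**Case 2: one cloud, say $Y$, has no such distance.** It suffices to find orderings in which $x_i$ and $y_j$ have equal rank only if $\|y_i-y_j\|<w$. By the triangle inequality, these are within $2w$. If $Y$ has diameter less than $w$, any two orderings work.

Otherwise, let $D$ be the least distance in $Y$ that exceeds $Kw$. As $\Delta_i\le\sqrt nw$, two atoms of $X$ have distance in $[D/2,2D]$. Choose a power of two $\ell$ with $D/4<(N+1)\sqrt d\,\ell\le D/2$. It is active for both clouds and is at least $\sqrt nw$. So some $\mathcal G(\ell,s)$ separates no pair $(x_i,y_i)$. Its cubes have diameter at most $D/2$, so atoms of $Y$ in one cube are less than $w$ apart. The orderings (a) have the required property. ∎

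### B.5 Proof of Theorem 3.2(ii)

Let $h=\frac1{16}\log L\in[1,n]$. Given $\mathcal C$ and $r$, put $\sigma=r\sqrt{n/h}$. If $W_2(X,Y)\le r$, Lemma 4.2 gives $\mathrm{KL}(P_X\|P_Y)\le h$. By Proposition 4.3 and Markov's inequality, the event
$$G_{XY}=\big\{\zeta:\ \|T_X^\zeta-T_Y^\zeta\|_{L^2}^2\le Cd\,r^2\sqrt{n/h}\big\}$$
has $P_X$-probability at least $\frac12$. Apply Lemma 4.4 with $R=P_X$, and give $X$ the candidates $T_X^\zeta$ for $\zeta\in\mathcal Z_X$. Lemma 4.5 yields a scheme of size $(nd)^C\sqrt L$ and distortion $C\sqrt d\,(n/h)^{1/4}$.

It remains to treat $d>d_0=\lceil C\log n\rceil$. A random $d_0\times d$ matrix with independent entries $\pm d_0^{-1/2}$ has operator norm at most $\sqrt d$. It maps a given unit vector to one of norm in $[\frac34,\frac54]$, except with probability at most $1/(8n^2)$ [1].

Take a $(4\sqrt d)^{-1}$-net of the sphere, of size at most $(9\sqrt d)^d$. By Hoeffding's inequality, there are $O(n^4d\log d)$ such matrices among which each net vector fails for a fraction at most $1/(4n^2)$. For any $2n$ points, one of these matrices therefore multiplies all distances by factors in $[\frac12,\frac32]$.

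For each matrix $A$ of the family that is injective on the support of $X$, pull back the list of $AX$. This multiplies the distortion in dimension $d_0$ by at most 3. The size is still $(nd)^C\sqrt L$, which is at most $L$ under the hypothesis. ∎

## C Proofs related to Section 4.3

### C.1 Stable bijections

The following argument is close to the randomized assignment in [5].

**Lemma C.1.** On a countable universe, there is a random rule that gives a uniformly distributed bijection $A\to B$ for any two finite sets of equal size. For two such pairs with $A\ne\emptyset$, the expected number of elements of $A\cap A'$ with different images is at most
$$\big(|A\triangle A'|+|B\triangle B'|\big)(1+\log|A|).$$

*Proof.* Give independent uniform weights to all ordered pairs of elements. In a fixed order, each element of $A$ takes the free element of $B$ with least weight. This gives a uniform bijection.

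Run the two instances together, and let $D=|A\triangle A'|+|B\triangle B'|$. The symmetric difference of the two free sets never has more than $D$ elements. Indeed, an element of $A\triangle A'$ enlarges it by at most one. If a common element makes different choices, one of them lies in the symmetric difference, so the size does not increase.

When $s$ elements are free in the first instance, the choices differ with probability at most $D/s$. Sum over $s$. ∎

### C.2 Stable rounding of flows

A flow is a real function on the edges of an oriented graph. A circulation is a flow with zero divergence.

**Lemma C.2.** Consider a graph with at most $N$ edges, $N\ge16$, and let $\kappa=\lceil\exp(C\sqrt{\log N\log\log N})\rceil$. There is a random map $\mathsf R$ that sends every flow with integer divergence to an integer flow with the same divergence, and satisfies
$$\|\mathsf Rf-f\|_\infty\le\kappa,\qquad\mathbb E\|\mathsf Rf-\mathsf Rf'\|_1\le\kappa\|f-f'\|_1 .$$

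*Proof.* We may assume that the graph is connected. By [11], it has a random spanning tree in which the ends of each edge have expected distance $O(\log^3N)$. Fix such a tree. For a non-tree edge $e$, let $\chi_e$ be the unit circulation around its fundamental cycle, with value 1 on $e$.

We shall construct a family of integer circulations $K$ and coefficients $a_{e,K}$ such that
$$\sum_K|K|\le\kappa_0\ \text{ on every edge},\qquad\chi_e=\sum_Ka_{e,K}K,\qquad\sum_K|a_{e,K}|\,\|K\|_1\le\kappa_0\|\chi_e\|_1,\tag{4}$$
where $\kappa_0=\exp(O(\sqrt{\log N\log\log N}))$.

**Rounding, given (4).** Put $t_K(f)=\sum_ef_ea_{e,K}$. The flow $f-\sum_Kt_K(f)K$ is supported on the tree and has integer divergence, so it is integral. With independent uniform $U_K\in[0,1]$, define
$$\mathsf Rf=f+\sum_K\big(\lfloor t_K(f)+U_K\rfloor-t_K(f)\big)K .$$
This flow is integral, has the divergence of $f$, and is within $\kappa_0$ of $f$ on every edge. Since $\mathbb E|\lfloor t+U\rfloor-\lfloor t'+U\rfloor|=|t-t'|$,
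$$\mathbb E_U\|\mathsf Rf-\mathsf Rf'\|_1\le\|f-f'\|_1+2\kappa_0\sum_e|f_e-f'_e|\,\|\chi_e\|_1 .$$
Averaging over the tree proves the lemma.

**Grouping the edges.** The construction of (4) is in the spirit of low-congestion cycle covers [19]. Root the tree. For each power of two $1\le\ell\le N$ and each $i\ge0$, consider the components induced by the vertices with depth in $[i\ell,(i+3)\ell]$. They have diameter at most $6\ell$, and each tree edge lies in $O(\log N)$ of them.

If $\ell\le\|\chi_e\|_1<2\ell$, assign $e$ to a component at scale $\ell$ that contains its tree path. We treat each component $S$, with its assigned edge set $E_0$, separately. Put
$$g=\lceil2\log_2N\rceil+2,\qquad b=(g+6)\big\lceil\exp\sqrt{\log N\log\log N}\,\big\rceil .$$

**One round.** Suppose that $|E_t|>b$. List the $2|E_t|$ endpoints in depth-first order on $S$, and cut the list into blocks of $b$ consecutive endpoints, the last possibly shorter. There are at most $3|E_t|/b$ blocks. A depth-first tour uses each tree edge twice, so each tree edge lies on internal paths of at most two blocks.

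View $E_t$ as a multigraph on the blocks and scan its edges, keeping some of them. Suppose the ends of $e$ are joined by a simple path, possibly empty, of at most $g$ kept edges that have each been used fewer than $b$ times. In that case, record one use of these edges and add to the family the circulation
$$K_e=\chi_e+\sum_{e'\text{ on the path}}\pm\chi_{e'},$$
with signs following the cycle. If there is no such path, keep $e$. Let $E_{t+1}$ be the set of kept edges.

A circulation is determined by its values off the tree. So $K_e$ consists of the edges of the cycle, linked by tree paths internal to blocks. It follows that $\|K_e\|_1\le7(g+1)\ell$. Each block meets at most $b^2$ of these cycles, so the round adds at most $2b^2$ to $\sum_K|K|$ on any edge.

At most $g|E_t|/b$ kept edges are used $b$ times. The other kept edges contain no cycle of length at most $g+1$. A graph on $v\le N$ vertices with at least $2v$ edges has a subgraph of minimum degree 3, and hence such a cycle. Therefore $|E_{t+1}|\le(g+6)|E_t|/b$.

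**Termination.** After $r=O(\sqrt{\log N/\log\log N})$ rounds, at most $b$ edges remain. Add their circulations $\chi_e$ to the family. Unfolding the definitions expresses each $\chi_e$, $e\in E_0$, as a signed sum of at most $(g+1)^r$ members of the family. Each has norm at most $7(g+1)\ell$. This proves (4). ∎

### C.3 Proof of Theorem 4.6

We verify the hypothesis of Lemma 4.5. Fix $\mathcal C$, $r$ and an integer $h\in[1,n]$, and put $\sigma=r\sqrt{n/h}$.

**Step 1: long pairs.** If $W_2(X,Y)\le r$, then $\sum_i\Delta_i^2\le h\sigma^2$, so at most $h$ pairs have $\Delta_i>\sigma$. Each cloud tries all ways of placing at most $h$ of its atoms first, of which there are at most $(n+1)^h$. One combination matches exactly the long pairs, at total squared cost at most $nr^2$.

It remains to order the subclouds that are left. There are at most $2^n|\mathcal C|$ of them, and we treat each size separately. From now on, $X$ and $Y$ have the same number of atoms, between 1 and $n$, and
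$$\Delta_i\le\sigma,\qquad\sum_i\Delta_i^2\le h\sigma^2,\qquad\sum_i\Delta_i\le\sigma\sqrt{nh}.$$

**Step 2: bounded noise.** Choose $\rho=C_d\sigma\sqrt{\log n}\geq\sigma$ so that $\gamma_\sigma$ has mass at most $1/(2n)$ outside the ball of radius $\rho$. Let $p_i$ and $q_i$ be the Gaussians of covariance $\sigma^2I_d$ centred at $x_i$ and $y_i$, conditioned on lying within $2\rho$ of their centres. Denote their pivot laws by $P_X,P_Y$.

For the analysis, let $\tilde p_i$ be the Gaussian at $x_i$ conditioned on radius $\rho$, with pivot law $R$. Its support lies in those of $p_i$ and $q_i$, and its mean is $x_i$. So $\mathrm{KL}(\tilde p_i\|p_i)$ and $\mathrm{KL}(\tilde p_i\|q_i)$ are at most $\Delta_i^2/(2\sigma^2)+1/n$.

By Lemma 4.2, $\mathrm{KL}(R\|P_X)$ and $\mathrm{KL}(R\|P_Y)$ are at most $4h$. The same lemma, with Pinsker's inequality, the triangle inequality and Cauchy–Schwarz, gives
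$$\mathbb E_R\sum_j\|p_j^\zeta-q_j^\zeta\|_1+\sum_i\|p_i-q_i\|_1\le C\sqrt{nh}.\tag{5}$$
All further randomness is generated from an independent seed appended to $\zeta$. This changes no relative entropy.

**Step 3: a flow.** Take a uniformly shifted grid of side $\rho$, with its dyadic subdivisions. The number $N_\ell$ of pairs $(x_i,y_i)$ separated by the cubes of side $\ell\le\rho$ satisfies
$$\mathbb EN_\ell\le C_d\,\sigma\sqrt{nh}/\ell .\tag{6}$$

Build a graph with three layers. The layer $V_1$ consists of the cubes of side $\rho$ that contain some $Z_j$. For $i=2,3$, the layer $V_i$ consists of copies of the cubes within $4\rho$ of a cube of $V_{i-1}$. Join cubes of consecutive layers that are within $4\rho$, and orient these edges forward. The graph has degree at most $C_d$ and at most $C_dn$ edges. It depends only on the pivot and the shift.

Define a nonnegative flow by
$$f_X(Q,Q')=\sum_{j:\,Z_j\in Q}p_j^\zeta(Q')\ \text{ from }V_1\text{ to }V_2,\qquad f_X(Q',Q'')=\sum_{i:\,x_i\in Q''}p_i(Q')\ \text{ from }V_2\text{ to }V_3 .$$
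No mass is lost, because $p_j^\zeta$ is supported within $4\rho$ of $Z_j$. By (1), flow is conserved on $V_2$. A cube of $V_1$ emits its number of labels, and a cube of $V_3$ absorbs its number of atoms. So the divergence is integral.

By (5) and (6), $\mathbb E\|f_X-f_Y\|_1\le C_d\sqrt{nh}$. Lemma C.2 gives integer flows $F_X=\mathsf Rf_X$ with
$$\|F_X-f_X\|_\infty\le\kappa,\qquad \mathbb E\|F_X-F_Y\|_1\le C_d\kappa\sqrt{nh},\tag{7}$$
where $\kappa\le\exp(C_d\sqrt{\log n\log\log n})$.

**Step 4: routing the labels.** Replace each edge $e$ by $F_X(e)+\kappa+1$ forward arcs and $\kappa+1$ backward arcs. Below each vertex of $V_3$, attach the dyadic tree of its cube. Stop at a depth where no cube contains two distinct points of a cloud of $\mathcal C$. Each tree vertex, including the root, receives one arc from above for each atom of $X$ in its cube. Parallel arcs are numbered from 1. Label $j$ is an additional arc entering the cube of $Z_j$ in $V_1$.

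At every vertex other than a leaf, the numbers of entering and leaving arcs are equal. Pair them by Lemma C.1, independently at different vertices. The labels then follow arc-disjoint trails to the leaves, and each leaf receives as many labels as it has atoms. This defines an ordering of $X$.

**Step 5: the trails stay local.** Let $\phi(v)$ be the amount of $f_X$ passing through a vertex $v$ of the layered graph. Define successors as follows.

- If $\phi(v)>0$ and $v\in V_1\cup V_2$, follow the forward edge with largest flow.
- If $\phi(v)>0$ and $v\in V_3$, exit to the dyadic tree.
- If $\phi(v)=0$, take the first step of a shortest path to a vertex with $\phi>0$. This path has length at most 2.

Following successors leads to an exit within five steps. Group the vertices into *basins* according to their exit. Each basin has diameter at most $C_d\rho$.

At most $\phi(v)+C_d\kappa$ arcs leave $v$, and at least $\max(1,\phi(v)/C_d)$ of them lead to its successor. When a trail first enters a basin, the bijections in that basin are independent of its past. So it follows the successors and exits with probability at least $\beta=(C_d\kappa)^{-5}$.

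By a union bound, with probability at least $\frac34$ no trail of either cloud visits more than $C\beta^{-1}\log n$ basins. On this event, the two atoms given to any label are within $D=C_d\rho\kappa^5\log n$ of each other.

**Step 6: the cost.** Suppose first that a label follows different trails for $X$ and $Y$. Charge it to the last common arc. This arc has different images under the two bijections at its head, and distinct labels are charged to distinct arcs. The label costs at most $D^2$ if that head is in the layered graph, and at most $d\ell^2$ if it is a dyadic cube of side $\ell$. A label with identical trails ends in a common leaf. We take the depth large enough that leaves have diameter at most $r$, so these labels cost at most $nr^2$ in total.

The arc sets of $X$ and $Y$ differ by at most $2\|F_X-F_Y\|_1+2N_\rho$ in total over the layered vertices. They differ by at most $4N_{\ell/2}$ over the dyadic cubes of side $\ell$. By Lemma C.1, (6) and (7), the sum of the charges has expectation at most
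$$C_d\log n\,\Big(D^2\kappa\sqrt{nh}+\sum_{\ell=\rho,\rho/2,\dots}\ell\,\sigma\sqrt{nh}\Big)\le\kappa'\sigma^2\sqrt{nh}=\kappa'\,nr^2\sqrt{n/h},$$
where $\kappa'=\exp(C_d\sqrt{\log n\log\log n})$. By Markov's inequality and Step 5, with $R$-probability at least $\frac12$ the total squared cost is at most $5\kappa'nr^2\sqrt{n/h}$.

Lemma 4.4 and Step 1 now give the hypothesis of Lemma 4.5 with $B\le n^{Ch}$ and $\alpha^2=6\kappa'\sqrt{n/h}$. Taking $h=\lfloor\log L/(C_d\log n)\rfloor$ proves the theorem. ∎

## D Proofs related to Section 5

### D.1 Proof of Theorem 5.2(i)

Let $M=\lceil C_dm\log n\rceil$ and $k=\lfloor n/M\rfloor$. We may assume that $k$ exceeds a large constant depending on $d$, since otherwise $\alpha_n(\mathcal F)\ge1$ suffices. We draw the clouds from a fixed finite set, which can be rescaled into the unit cube.

**One block.** Attach $8n^2$ points to each site of $\{0,\dots,k\}^d$, within distance $\frac14$ of it. To draw a pair $(x,y)$, choose a uniform cell $z\in\{0,\dots,k-1\}^d$. Then choose $x$ and $y$ independently and uniformly among the points attached to $z+\{0,1\}^d$. A block consists of $k$ independent pairs, each of length at most $2\sqrt d$.

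Fix a total order $\prec$ and condition on the first pair. Put $A=\{u\prec x_1\}$ and $B=\{u\prec y_1\}$. With probability at least $\frac14$, the first pair is such that a fresh point satisfies $\mathbb P(x\in A)\in[\frac14,\frac34]$. Assume this, and let $\phi(z)=\mathbb P(x\in A\mid z)$.

Call $z$ *mixed* if $\phi(z)\in[\frac18,\frac78]$. Adjacent cells share half of their points, so $\phi$ changes by at most $\frac12$ between them. Join two independent uniform cells by correcting one coordinate at a time. With probability at least $\frac1{64}$, the first has $\phi\ge\frac18$ and the second has $\phi\le\frac78$. The path then meets a mixed cell.

The path lies on $d$ axis-parallel lines, each uniform among the lines of its direction. So a uniform cell is mixed with probability at least $1/(64dk)$. Consequently
$$\mathbb P(x\in A,y\notin A)=\mathbb P(x\notin A,y\in A)=\mathbb E\,\phi(1-\phi)\ge c_d/k .$$
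Also, $\mathbb P(x,y\in A)$ and $\mathbb P(x,y\notin A)$ are at least $\frac1{16}$. The sets $A,B$ are nested, so
$$p:=\mathbb P\big(\mathbf 1_A(x)\ne\mathbf 1_B(y)\big)\in[c_d/k,\tfrac{15}{16}].$$

The ranks of $x_1$ and $y_1$ differ whenever an odd number of the other pairs satisfy $\mathbf 1_A(x_j)\ne\mathbf 1_B(y_j)$. This has probability $\frac12(1-(1-2p)^{k-1})\ge c_d$. Removing the conditioning, sorting fails to match $x_1$ to $y_1$ with probability at least $2\eta$, for some $\eta=\eta_d>0$.

Some $y_j$ with $j\ne1$ lies within distance $r$ of $x_1$ with probability at most $k^{1-d}(2r+2)^d$. This is at most $\eta$ for $r=c_dk^{1-1/d}$. So the expected fraction of sorted pairs longer than $r$ is at least $\eta$.

**Many blocks.** Take $M$ independent blocks, and put the remaining $n-Mk$ pairs at fixed distinct points of a separate unit ball. Then $W_2\le2\sqrt d$. Place these groups so far apart that any matching joining two groups has mean squared cost at least $r^2$. Any other sorted matching restricts to the sorted matching of each block.

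For a fixed order, Hoeffding's inequality shows that the blocks' own sorted matchings contain at least $\eta Mk/2$ pairs longer than $r$, except with probability $e^{-\eta^2M/2}$. The ground set has at most $n^{C_d}$ points, so $\mathcal F$ induces at most $n^{C_dm}$ orders on it. By the choice of $M$, the conclusion holds for all these orders with probability at least $\frac12$.

The atoms are distinct with probability at least $\frac34$. So some admissible pair of clouds has ratio at least $c_dk^{1-1/d}$ for every $f\in\mathcal F$. ∎

### D.2 Proof of Theorem 5.2(ii)

Let $H:[0,2)^d\to[0,1]$ be the Hilbert coordinate. It satisfies $\|x-y\|^d\le C_d|H(x)-H(y)|$, and it maps each half-open dyadic cube of side $\ell$ into an interval of length at most $\ell^d$ [22].

**The family.** Put $t=\lfloor m/(48d)\rfloor\ge1$. Let $\mathcal F$ consist of the functions $H(\cdot+v)$, where $v=\frac s{2n+1}(1,\dots,1)$ and $0\le s\le2n$, modified to take distinct negative values at no more than $12dt$ points. It induces at most $(2n+1)(N+1)^{12dt}\le N^m$ orders on $N\geq2$ points.

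**A good shift.** Given $X,Y$, let $S=\sum_i\Delta_i\le nW_2(X,Y)$, and choose $s$ uniformly. Let $N_\ell$ count the shifted optimal pairs that are separated by the dyadic cubes of side $\ell$. For $\ell\le1$, the shift modulo $\ell$ is uniform on the multiples of $\ell/(2n+1)$, because $2n+1$ is odd. For $\ell\ge2$, no pair is separated. Hence
$$\mathbb EN_\ell\le d(S/\ell+1).$$

Let $\lambda$ be the power of two in $[S/t,2S/t)$. Let $\ell_i$ be the side of the smallest dyadic cube containing the $i$-th shifted pair. Then
$$\mathbb EN_\lambda\le2dt,\qquad\mathbb E\sum_{\ell_i\le\lambda}\ell_i^d\le\sum_{\ell\le\lambda}\ell^d\,\mathbb EN_{\ell/2}\le12dS\lambda^{d-1}.$$
By Markov's inequality, some shift satisfies both bounds up to a factor 3.

**The matching.** Move the at most $6dt$ pairs with $\ell_i>\lambda$ to the front, one pair after another. They are then matched as in the optimal plan, and contribute at most $W_2^2$ to the mean squared cost.

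The other atoms are sorted by $H(\cdot+v)$. Sorting minimizes the sum of absolute differences on the line, so these atoms satisfy
$$\sum\|x_{(i)}-y_{(i)}\|^d\le C_d\sum_{\ell_i\le\lambda}|H(x_i+v)-H(y_i+v)|\le C_d\,S^d/t^{d-1}.$$
Since $d\ge2$, Hölder's inequality gives
$$\Big(\frac1n\sum\|x_{(i)}-y_{(i)}\|^2\Big)^{1/2}\le C_d\,\frac Sn\Big(\frac nt\Big)^{1-1/d}\le C_d\Big(\frac nm\Big)^{1-1/d}W_2(X,Y).$$
Adding the two contributions proves the theorem. ∎
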